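# Nearly Unexploitable World Models Obey a Zero–One Law on Non-Stationary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhamidipaty et al. (2026) proved that, on large policy sets, two non-trivial, non-equivalent transition models rank some pair of policies in opposite orders. We ask how large that inversion must be. Scale values to $[0,1]$, let $h$ be the effective horizon, and suppose both models have value range at least a constant $r$. On non-stationary Markov policies, we prove a zero–one law. An $\varepsilon$-unexploitable model either predicts every value to within $\tilde O(h\varepsilon)$ after an affine rescaling, or some policy is within $O(h\varepsilon)$ of best under one model and of worst under the other. The factor $h$ is necessary. As $\varepsilon\to0$, the second case becomes possible at the sharp threshold $h\sim\log_2(1/\varepsilon)/\ln(1/r)$. We also find the optimal worst-case exponent relating a model's imperfection to its exploitability on a neighborhood of non-stationary policies. On the set of all stationary policies, the zero–one law fails. There, constant range and constant non-equivalence force an inversion of size $h^{-O(h)}$, but need not force one larger than $e^{-\Omega(h)}$. None of our bounds depends on the number of states.

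## 1 Introduction

Exact agreement on comparisons often determines the underlying quantities. Two expected utilities that order all lotteries alike are affinely related (von Neumann and Morgenstern, 1947), and so are the values of two reward functions that order all policies alike (Skalse and Abate, 2023). Such results are most useful when they are stable, so that approximate agreement yields an approximate conclusion (Hyers, 1941).

Bhamidipaty et al. (2026) prove an exact result of this kind for world models. They call two transition models **exploitable** if the models strictly disagree about which of two policies is better. On sufficiently rich policy sets, they show that only trivial or equivalent models avoid this. They then relax the definition to tolerate inversions of size $\varepsilon$. Their inevitability theorem gives no bound on the size of an inversion, so it says nothing about the relaxation.

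We determine how much of inevitability survives, with four contributions.

1. We construct two models with constant value range for which every model-optimal policy is a worst policy in reality. Yet all inversions between Markov policies, stationary or not, are exponentially small in the horizon (Counterexample 1). Reward hacking has no such example (Proposition 1).
2. On non-stationary policies, we prove that a nearly unexploitable pair with constant ranges is either affinely calibrated or almost maximally wrong about some policy (Theorem 1). We locate the horizon at which the second case appears, including its leading constant (Theorem 2).
3. We prove a quantitative inevitability theorem on neighborhoods of non-stationary policies, with the best possible worst-case exponent (Theorem 3).
4. On the set of all stationary policies, with constant range and non-equivalence, we determine the guaranteed inversion up to a factor $O(\log h)$ in the exponent (Theorem 4).

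## 2 Preliminaries

### 2.1 Reinforcement learning

A **task** consists of finite sets $\mathcal S$ and $\mathcal A$, an initial distribution, a reward $\mathcal R:\mathcal S\times\mathcal A\to[0,1]$, and a discount $\gamma\in(0,1)$. Its **effective horizon** is $h=1/(1-\gamma)$. We compare a true transition model $\mathcal T_1$ with a proxy $\mathcal T_2$ through the values
$$J_i(\pi)=(1-\gamma)\,\mathbb E_{\pi,\mathcal T_i}\sum_{k\ge0}\gamma^k\mathcal R(s_k,a_k)\in[0,1].$$
Because of this scaling, our $\varepsilon$ corresponds to $h\varepsilon$ in Bhamidipaty et al. (2026).

As in that paper, a **non-stationary policy** is a sequence of decision rules $\pi_k:\mathcal S\to\Delta(\mathcal A)$. It observes only the time and the current state. We write $\Pi_{\rm NS}$ for these policies and $\Pi_{\rm S}$ for the stationary ones. Convex combinations of policies are taken separately at each time and state. Under any model, $J(\pi)$ is affine in each rule $\pi_k$ when the other rules are fixed.

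A policy set is **rectangular** if it has the form
$$\{\pi\in\Pi_{\rm NS}:\pi_k(s)\in P_k(s)\text{ for all }k,s\}$$
for nonempty compact convex sets $P_k(s)\subseteq\Delta(\mathcal A)$. Examples are $\Pi_{\rm NS}$ and the **neighborhoods**
$$N_\rho(\pi^0)=\{(1-\rho)\pi^0+\rho\pi:\pi\in\Pi_{\rm NS}\},\qquad 0<\rho\le1.$$
A set is **frozen from time $n$** if all its members use the same rules at times $k\ge n$.

### 2.2 Measuring exploitation and imperfection

Fix a compact policy set $\Pi$ and write $\operatorname{osc}_\Pi f=\max_\Pi f-\min_\Pi f$. The **range** of model $i$ is $r_i(\Pi)=\operatorname{osc}_\Pi J_i$. A model is **trivial** if its range is zero. Otherwise it assigns each policy a **score**
$$\bar J_i(\pi)=\frac{J_i(\pi)-\min_\Pi J_i}{r_i(\Pi)}\in[0,1].$$
Two models are **equivalent** if they order $\Pi$ identically.

**Definition 1 (Exploitation gap).** The gap of the pair on $\Pi$ is
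$$g(\Pi)=\max_{\pi,\pi'\in\Pi}\min\{J_1(\pi)-J_1(\pi'),\ J_2(\pi')-J_2(\pi)\}.$$
Following Bhamidipaty et al. (2026), the pair is **exploitable** if $g(\Pi)>0$ and **$\varepsilon$-unexploitable** if $g(\Pi)\le\varepsilon$.

**Definition 2 (Affine defect).** The defect of the pair on $\Pi$ is
$$w(\Pi)=\min_{\lambda\in[0,1]}\operatorname{osc}_\Pi\big(\lambda J_1-(1-\lambda)J_2\big).$$

The defect vanishes exactly when one model is trivial or the two values are related by an increasing affine map. In particular, every non-trivial, non-equivalent pair has positive defect. Taking $\lambda\in\{0,1\}$ and, for non-trivial models, $\lambda=r_2/(r_1+r_2)$ gives
$$w\le\min(r_1,r_2),\qquad w\le2\min(r_1,r_2)\max_\Pi|\bar J_1-\bar J_2|.\tag{1}$$

### 2.3 Prior characterizations of model exploitation

We recall two results for comparison. Our proofs use neither.

**Theorem B1 (Bhamidipaty et al., 2026, Proposition 1 and Corollary 1).** *Let $\Pi$ be $\Pi_{\rm NS}$ or a set of stationary policies with nonempty interior. A pair that is non-trivial and non-equivalent on $\Pi$ is exploitable on $\Pi$.*

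**Theorem B2 (Bhamidipaty et al., 2026, Theorem 2, rescaled).** *If corresponding rows of the two models are within total variation distance $\delta$, the gap is at most $\gamma\delta/(1-\gamma+\gamma\delta)$.*

The second theorem derives approximate unexploitability from accuracy. A quantitative version of the first would go in the opposite direction.

## 3 Results

Our guiding question is: *what must two models have in common if their exploitation gap is small?* We begin with the convex case, move to non-stationary policies, and end with stationary ones. Proofs of the numbered results are in Appendix B.

### 3.1 Distinguishing approximate exploitation from approximate hacking

When the attainable pairs of values form a convex set, the gap and the defect are comparable.

**Proposition 1 (Convex case).** *Always $g(\Pi)\le w(\Pi)$. If $\{(J_1(\pi),J_2(\pi)):\pi\in\Pi\}$ is convex, then $g(\Pi)\ge w(\Pi)/4$.*

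The proof applies equally to two reward functions in one environment. On $\Pi_{\rm S}$ or $\Pi_{\rm NS}$, their values are linear functions on a common convex set of visit counts, so the hypothesis holds. Two transition models have different visit counts, and the conclusion can fail by an exponential factor.

**Counterexample 1 (Opposed locks).** Fix $n\ge1$ and $q\in(0,1]$. There are lock states $s_0,\dots,s_{n-1}$ and two tracks, $u_1,\dots,u_n$ and $v_1,\dots,v_n$. The initial state is $s_0$. On a track, every action moves one step forward, and the last state is absorbing. The reward is $1$ at $u_n$ and $0$ elsewhere. The actions are $0,1,2$. At $s_k$:

- Under $\mathcal T_1$, action $1$ leads to $s_{k+1}$. Any other action leads to $v_{k+1}$ with probability $q$, and to $s_{k+1}$ otherwise. Here $s_n$ means $u_n$.
- Under $\mathcal T_2$, action $2$ leads to $s_{k+1}$. Any other action leads to $u_{k+1}$ with probability $q$, and to $s_{k+1}$ otherwise. Here $s_n$ means $v_n$.

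Put $L_i(\pi)=\prod_{k<n}\big(1-q+q\,\pi_k(i\mid s_k)\big)$. Then $J_1=\gamma^nL_1$ and $J_2=\gamma^n(1-L_2)$, so
$$g(\Pi)=\gamma^n\max_{\pi,\pi'\in\Pi}\ \min_{i}\big(L_i(\pi)-L_i(\pi')\big).\tag{2}$$
Stationary and non-stationary policies attain the same pairs of values.

Take $q=1$. The pair $(L_1,L_2)$ attains $(0,0)$, $(1,0)$ and $(0,1)$, and stays in their convex hull. On all policies, therefore, $r_1=r_2=\gamma^n$ and $w=\gamma^n/2$.

Let $\pi^0$ always play $0$. On $N_\rho(\pi^0)$ we have $\pi_k(1\mid s_k)+\pi_k(2\mid s_k)\le\rho$, and hence $L_1L_2\le(\rho/2)^{2n}$. Equation (2) gives
$$g(N_\rho(\pi^0))\le(\gamma\rho/2)^n,\qquad g(\Pi_{\rm NS})=g(\Pi_{\rm S})\le(\gamma/2)^n.\tag{3}$$
For $n$ proportional to $h$, the ranges and the defect stay bounded below while the gap decays exponentially.

The policy $\pi^0$ is best in the model and worst in reality. To make this true of *every* model-optimal policy, modify $\mathcal T_2$ so that action $1$ at $s_0$ leads to $v_1$ with a small probability $\zeta>0$, and to $u_1$ otherwise. This subtracts $\gamma^n\zeta\,\pi_0(1\mid s_0)$ from $J_2$. The ranges are unchanged and the gap grows by at most $\zeta$. Every maximizer of $J_2$ now avoids action $1$ at $s_0$, so it has $J_1=0$.

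Our theorems do not assume that all states are reachable. In the examples, giving every state a tiny initial probability ensures this and changes all values by an arbitrarily small amount.

The example also bears on the proof of the non-stationary part of Theorem B1. That proof mixes two policies so that both values are affine in the mixing weight. This is possible if a policy can remember an initial coin toss. Counterexample 1 shows that it is not always possible within $\Pi_{\rm NS}$. The statement is nevertheless correct, as Theorem 3 will confirm.

### 3.2 A zero–one law

Although the two models do not share a convex structure, they do share certain unbiased perturbations. If we randomize the rules at different times independently, the expected value is unchanged under every model. The next lemma shows that such a perturbation can spread out any intermediate score.

Call an integer $t\ge1$ a **depth** for $(\Pi,r)$ if $\gamma^t\le r/4$ or $\Pi$ is frozen from time $t$. The choice $t=\lceil h\ln(4/r)\rceil$ is always a depth.

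**Lemma 1 (Spreading).** *Let $\Pi$ be rectangular, let $r_1(\Pi)\ge r>0$, and let $t$ be a depth for $(\Pi,r)$. For each $\beta\in(0,1)$ there is a policy $\hat\pi\in\Pi$ with $\bar J_1(\hat\pi)=\beta$, together with policies $\pi^\xi\in\Pi$, such that for uniform $\xi\in\{\pm1\}^t$,*
$$\mathbb E\,J_i(\pi^\xi)=J_i(\hat\pi)\quad(i=1,2),\qquad \mathbb E\Big[\bar J_1(\pi^\xi)\sum_{k<t}\xi_k\Big]\ge\frac{\beta(1-\beta)}2.$$

Consider a policy that maximizes the disagreement $\bar J_2-\bar J_1$ plus a small convex function of each score. If either score were intermediate, near-unexploitability would let us replace this policy by some $\hat\pi$ at little cost. Spreading would then increase the objective. Both scores must therefore be close to $0$ or $1$, which gives our main result.

**Theorem 1 (Zero–one law).** *Let $\Pi$ be rectangular, let both ranges on $\Pi$ be at least $r>0$, and let $t$ be a depth for $(\Pi,r)$. Suppose the pair is $\varepsilon$-unexploitable on $\Pi$, where $\varepsilon>0$ and*
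$$\tau:=2000\,t\varepsilon/r\le1/8.$$
*Then one of the following holds.*

1. ***Calibrated.*** *Every $\pi\in\Pi$ satisfies $|\bar J_1(\pi)-\bar J_2(\pi)|\le2\tau\ln(1/\tau)$.*
2. ***Opposed.*** *After possibly exchanging the models, some $\pi^*\in\Pi$ has $\bar J_1(\pi^*)<2\tau$ and $\bar J_2(\pi^*)>1-2\tau$. Moreover, every $\pi\in\Pi$ has $\bar J_1(\pi)\le3\tau$ or $\bar J_2(\pi)\ge1-3\tau$.*

For small $\tau$, the largest disagreement in score is thus close to $0$ or close to $1$. In the second case, all score pairs lie near two sides of the unit square, just as they do for the opposed locks.

For constant $r$ we may take $\tau=O(h\varepsilon)$. The factor $h$ cannot be replaced by $o(h)$.

**Counterexample 2 (Intermediate disagreement at gap $1/h$).** In Counterexample 1, keep only actions $1$ and $2$. Take $n$ even, $q=1/n$ and $\gamma=1-1/n$, so that $h=n$. Put $c=(1-1/n)^n\in[1/4,1/e]$. Each $L_i$ ranges over $[c,1]$, so both value ranges equal $c(1-c)\ge3/16$. With $x_k=\pi_k(1\mid s_k)$,
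$$L_1L_2=\prod_{k<n}\big(1-q+q^2x_k(1-x_k)\big)\in\Big[c,\ c+\frac1{4n}\Big].$$
Raising both $L_i$ by at least $z\ge0$ raises their product by at least $z/2$. By (2), $g\le1/(2h)$.

On the other hand, $\bar J_2-\bar J_1=(1+c-L_1-L_2)/(1-c)$. The sum $L_1+L_2$ is affine in each $x_k$, so its extremes occur at deterministic policies, where $L_1L_2=c$. These extremes are $2\sqrt c$ and $1+c$. Hence
$$\max|\bar J_1-\bar J_2|=\frac{1-\sqrt c}{1+\sqrt c}\in[0.24,\ 1/3].$$

### 3.3 The horizon at which unexploitability stops protecting the planner

The opposed case requires that no policy score appreciably above the minimum in one model and appreciably below the maximum in the other. At short horizons, a policy that randomizes between the two goals does both. The following lemma makes this precise.

**Lemma 2 (Partial imitation).** *Let $\Pi$ be rectangular, let $J$ be either value function, and put $m=\min_\Pi J$. Let $\sigma\in\Pi_{\rm NS}$, $\sigma'\in\Pi$ and $\theta\in(0,1]$, and suppose $\pi=\theta\sigma+(1-\theta)\sigma'\in\Pi$. For every $n\ge1$,*
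$$J(\pi)-m\ge\theta^n\big(J(\sigma)-m-\gamma^n\big).$$
*The term $\gamma^n$ can be dropped if $\Pi\cup\{\sigma\}$ is frozen from time $n$. The same statements hold with $1-J$ in place of $J$.*

**Theorem 2 (Critical horizon).** *Fix $r,\alpha\in(0,1)$ and define*
$$H^*(\varepsilon,r)=\frac{\log_2(1/\varepsilon)}{\ln(1/r)}.$$
*There are $C,\varepsilon_0>0$, depending only on $r$ and $\alpha$, such that the following hold for $0<\varepsilon<\varepsilon_0$.*

1. *If $h\le(1-\alpha)H^*$, every pair that has ranges at least $r$ and is $\varepsilon$-unexploitable on $\Pi_{\rm NS}$ satisfies*
$$\max_{\Pi_{\rm NS}}|\bar J_1-\bar J_2|\le C\varepsilon\ln^2(1/\varepsilon).$$
*In particular, every model-optimal policy has true regret at most $C\varepsilon\ln^2(1/\varepsilon)$.*
2. *If $h\ge(1+\alpha)H^*$, some task has such a pair for which every model-optimal policy minimizes the true value.*

The worst-case regret therefore jumps from nearly zero to the entire value range at a horizon logarithmic in $1/\varepsilon$. This is consistent with Theorem B2, whose hypothesis on the transition probabilities controls value errors directly. Theorem 2 describes what the ordinal guarantee provides on its own.

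### 3.4 Neighborhoods of policies

The distinctive feature of Theorem B1 is that a small open set of policies already reveals an inversion. On non-stationary policies we can determine the rate.

**Theorem 3 (Optimal inevitability).** *Let $\rho\in(0,1]$ and*
$$\kappa=1+\frac{\ln(2/\rho)}{\ln(1/\gamma)}.$$
*Suppose $w=w(\Pi_{\rm NS})>0$, and put $n=\lceil\ln(4/w)/\ln(1/\gamma)\rceil$. For every $\pi^0\in\Pi_{\rm NS}$, the gap $g=g(N_\rho(\pi^0))$ is positive and satisfies*
$$g\ln(e/g)\ge\frac{\rho\,(w/4)^\kappa}{16000\,n}.$$
*Conversely, for each $w\in\{\gamma^j/2:j\ge1\}$, some three-action task has a pair of defect $w$ and a stationary center $\pi^0$ for which $g\le(2w)^\kappa$.*

Fix $\gamma$ and $\rho$. Over all tasks, all centers, and all pairs of defect at least $w$, the infimum of the gap is thus $w^{\kappa+o(1)}$ as $w\to0$. Each time step costs a factor $\rho$ for staying in the neighborhood and a factor $1/2$ for dividing the policy between two models. The second factor remains when $\rho=1$, where the corresponding exponent for reward hacking is $1$ by Proposition 1.

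### 3.5 Stationary policies

Suppose each state at which the action matters can be visited at only one time, the same under both models. This is the case in an episodic task whose state includes the time. Stationary policies then attain the same value pairs as non-stationary ones, and the preceding results apply to them. When states can recur, the zero–one law can fail.

**Counterexample 3 (A recurring state).** Take $\gamma=3/4$, an initial state with reward $0$, and two absorbing states with rewards $1$ and $0$. Action $1$ leads to the rewarding state under both models. Action $2$ leads to the other absorbing state under $\mathcal T_1$ and stays put under $\mathcal T_2$. A stationary policy that plays action $1$ with probability $x$ has scores $x$ and $4x/(1+3x)$. Both increase in $x$, so $g(\Pi_{\rm S})=0$. Yet their largest difference is $1/3$.

On $\Pi_{\rm S}$ we therefore measure non-equivalence directly, by the size of a true preference that the model fails to reproduce.

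**Theorem 4 (Stationary inevitability).** *Suppose $r_2(\Pi_{\rm S})\ge r>0$, and some $\pi,\pi'\in\Pi_{\rm S}$ satisfy $J_1(\pi)-J_1(\pi')\ge\Delta>0$ and $J_2(\pi)\le J_2(\pi')$. Then*
$$g(\Pi_{\rm S})\ge\frac r8\Big(\frac{\Delta}{4h}\Big)^{\lceil h\ln(4/r)\rceil}.$$
*For fixed $r,\Delta\in(0,1)$ and $h\to\infty$, there are pairs satisfying these hypotheses with $g(\Pi_{\rm S})\le e^{-\Omega(h)}$.*

These bounds differ by a logarithm in the exponent, which we have not been able to remove.

**Open Question 1.** For fixed $r$ and $\Delta$, do the hypotheses of Theorem 4 imply $g(\Pi_{\rm S})\ge e^{-O(h)}$?

## 4 Related work

**Model exploitation.** The closest work is Bhamidipaty et al. (2026), from which we take the definitions of exploitation and its relaxation. Their inevitability results are qualitative. Their upper bound on the gap uses the tight simulation lemma of Lobel and Parr (2024). Ariq and Ahmad (2026) give sufficient conditions, based on cancellation of shared errors, for an inaccurate model to rank policies correctly. Theorem 1 gives a necessary condition on rectangular policy sets.

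**Reward hacking.** Skalse et al. (2022) proved the exact inevitability theorem for rewards. Skalse et al. (2024) bound worst-case regret above and below by distances between standardized rewards. Our normalization by ranges follows the same idea, and Proposition 1 is an elementary analogue included as a baseline.

**Identifying dynamics.** Batra (2026) studies which transition kernels are distinguished by optimal actions across all rewards. Letcher et al. (2026) recover dynamics from action values. We use a single reward and approximate comparisons, and our conclusions concern values.

**Multiple models.** Markov policies are known to be weaker than history-dependent ones when a single policy must serve several models (Su and Petrik, 2023). The same lack of memory produces the non-convexity in Counterexample 1.

**Techniques.** Combination locks are standard in lower bounds for exploration (Koenig and Simmons, 1993). Lemma 1 uses the Markov realization of a mixture due to Derman and Strauch (1966), and both lemmas use the performance difference identity of Kakade and Langford (2002). The idea that mean-preserving spreads drive a bounded quantity to its endpoints is familiar from channel polarization (Arıkan, 2009).

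## 5 Conclusion

On non-stationary policies and at constant value range, a sufficiently small exploitation gap leaves two possibilities. The model is accurate after rescaling, or it confuses a nearly best policy with a nearly worst one. Short horizons exclude the second possibility, while long horizons allow it with exponentially small inversions. The inevitability of exploitation can thus be made quantitative independently of the number of states, but only with an exponential loss in the horizon.

**Limitations and future work.** *First*, the sharp results concern non-stationary Markov policies and episodic tasks. For general stationary policies, our bounds do not match and we prove no analogue of the lower bound in Theorem 3. *Second*, the exponent in Theorem 3 is optimal in the worst case over centers, and a particular exploratory center may permit a better one. *Third*, we have not optimized the numerical constants or the logarithmic factors.

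## Appendix A: Notation

| Notation | Meaning |
|---|---|
| $J_i$, $\bar J_i$ | Value and score under model $i$ |
| $r_i(\Pi)$, $g(\Pi)$, $w(\Pi)$ | Range, exploitation gap, and affine defect |
| $N_\rho(\pi^0)$ | Neighborhood of $\pi^0$ with radius $\rho$ |
| $\mu_k^\pi$ | Distribution of the state at time $k$ |
| $V_k^\pi$, $Q_k^\pi$ | State and action values from time $k$, scaled by $1-\gamma$ |
| $Q_k^\pi(s,p)$ | $\sum_ap(a)Q_k^\pi(s,a)$, for $p\in\Delta(\mathcal A)$ |

## Appendix B: Proofs

Under a fixed model, telescoping gives the performance difference identity
$$J(\sigma)-J(\pi)=\sum_{k\ge0}\gamma^k\sum_s\mu_k^\sigma(s)\big[Q_k^\pi(s,\sigma_k(s))-V_k^\pi(s)\big].\tag{4}$$
The terms with $k\ge n$ sum to $\gamma^n\sum_s\mu_n^\sigma(s)[V_n^\sigma(s)-V_n^\pi(s)]$. This tail has absolute value at most $\gamma^n$. It vanishes if the two policies agree from time $n$ on.

### Proof of Proposition 1

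If both differences in Definition 1 are at least $z$, then $\lambda J_1-(1-\lambda)J_2$ differs by at least $z$ between the two policies, for every $\lambda\in[0,1]$. Thus $g\le w$.

For the converse, we may assume both ranges are positive, since otherwise $w=0$. Let $D=\max|\bar J_1-\bar J_2|$. After possibly exchanging the models, some score pair $(x,y)$ has $y-x=D$. Put $m=(x+y)/2$.

The set of score pairs contains points $(x_0,0)$ and $(1,y_1)$. By convexity it contains the segment between them, which lies on or below the diagonal. This segment has a point $(x',y')$ with $x'\ge m\ge y'$: take $(x_0,0)$ if $x_0\ge m$, and the point with $x'=m$ otherwise. Then $x'-x\ge D/2$ and $y-y'\ge D/2$. By (1),
$$g\ge\min(r_1,r_2)\,D/2\ge w/4.\qquad\blacksquare$$

### Proof of Lemma 1

State distributions and action values in this proof refer to $\mathcal T_1$. Let $\pi^+$ and $\pi^-$ maximize and minimize $J_1$ on $\Pi$, with state distributions $\mu_k^+$ and $\mu_k^-$. Define
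$$\hat\mu_k=\beta\mu_k^++(1-\beta)\mu_k^-,\qquad p_k(s)=\frac{\beta\mu_k^+(s)}{\hat\mu_k(s)},\qquad \hat\pi_k=p_k\pi_k^++(1-p_k)\pi_k^-,$$
with $p_k(s)=0$ when $\hat\mu_k(s)=0$. Rectangularity gives $\hat\pi\in\Pi$. We have
$$\hat\mu_k(s)\hat\pi_k(a\mid s)=\beta\mu_k^+(s)\pi_k^+(a\mid s)+(1-\beta)\mu_k^-(s)\pi_k^-(a\mid s).$$
By induction on $k$, $\hat\mu_k$ is the state distribution of $\hat\pi$. The same identity then gives $\bar J_1(\hat\pi)=\beta$.

Set
$$\ell_k=\gamma^k\sum_s\hat\mu_k(s)\,p_k(s)(1-p_k(s))\,\big[Q_k^{\hat\pi}(s,\pi_k^+(s))-Q_k^{\hat\pi}(s,\pi_k^-(s))\big].$$
This is $\beta$ times the $k$th term of (4) for $J_1(\pi^+)-J_1(\hat\pi)$. It is also $-(1-\beta)$ times the $k$th term for $J_1(\pi^-)-J_1(\hat\pi)$. Consequently
$$\sum_{k\ge0}\ell_k=\beta(1-\beta)r_1,\qquad \Big|\sum_{k\ge t}\ell_k\Big|\le\min(\beta,1-\beta)\,\gamma^t\le2\beta(1-\beta)\gamma^t.$$
The tail is zero if $\Pi$ is frozen from time $t$. For either kind of depth,
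$$\sum_{k<t}\ell_k\ge\beta(1-\beta)r_1/2.$$

For $\xi\in[-1,1]^t$, obtain $\pi^\xi$ from $\hat\pi$ by replacing $p_k$ with $p_k+\xi_kp_k(1-p_k)$ at each time $k<t$. These weights lie in $[0,1]$, so $\pi^\xi\in\Pi$.

Under either model, $J_i(\pi^\xi)$ is a multi-affine polynomial in $\xi$ with constant term $J_i(\hat\pi)$. That term is its mean over $\{\pm1\}^t$. Applying (4) with only the rule at time $k$ changed shows that the coefficient of the monomial $\xi_k$ in $J_1(\pi^\xi)$ is $\ell_k$. Thus $\mathbb E[\xi_k\bar J_1(\pi^\xi)]=\ell_k/r_1$, and summing over $k<t$ finishes the proof. $\blacksquare$

### Proof of Theorem 1

Put $\eta=\varepsilon/r$, so that $\tau=2000t\eta$. On $[0,1]$ define the convex function
$$\Psi(x)=-\ln(x+\tau)-\ln(1-x+\tau).$$
It satisfies $|\Psi'|\le1/\tau$. Also
$$\operatorname{osc}\Psi=\ln\frac{(1/2+\tau)^2}{\tau(1+\tau)}\le\ln(1/\tau)-1,\tag{5}$$
because $(1/2+\tau)^2/(1+\tau)$ is increasing and equals $25/72<1/e$ at $\tau=1/8$.

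**Step 1: spreading increases $\Psi$.** We claim that for $\beta\in[\tau,1-\tau]$, the policies of Lemma 1 satisfy
$$\mathbb E\,\Psi(\bar J_1(\pi^\xi))\ge\Psi(\beta)+\frac1{300t}.\tag{6}$$
If $\beta\le1/2$, let
$$X=\frac{\bar J_1(\pi^\xi)+\tau}{\beta+\tau},\qquad Z=\sum_{k<t}\xi_k.$$
Otherwise let $X=(1-\bar J_1(\pi^\xi)+\tau)/(1-\beta+\tau)$ and $Z=-\sum_{k<t}\xi_k$. In both cases $X>0$ and $\mathbb EX=1$. Since $\mathbb EZ=0$ and $\tau\le\min(\beta,1-\beta)$, Lemma 1 gives
$$\mathbb E[(X-1)Z]\ge\frac{\beta(1-\beta)}{4\min(\beta,1-\beta)}\ge\frac18.$$

Let $G=\mathbb E(\sqrt X-1)^2=2\,\mathbb E(1-\sqrt X)$. Write $X-1=(\sqrt X-1)^2+2(\sqrt X-1)$. Using $|Z|\le t$ on the first term, and Cauchy–Schwarz with $\mathbb EZ^2=t$ on the second, we obtain
$$\frac18\le tG+2\sqrt{tG}.$$
Since $1/300+2/\sqrt{300}<1/8$, it follows that $G\ge1/(300t)$.

Finally, $-\ln X\ge2(1-\sqrt X)$, so $\mathbb E[-\ln X]\ge G$. This is the expected increase in one of the two terms of $\Psi$. The other term does not decrease in expectation, by Jensen's inequality. This proves (6).

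**Step 2: a maximizer lies near a corner.** Let
$$F(x,y)=y-x+\tau\Psi(x)+\tau\Psi(y),\qquad \Phi(\pi)=F(\bar J_1(\pi),\bar J_2(\pi)).$$
The function $F$ is nonincreasing in $x$, nondecreasing in $y$, and $2$-Lipschitz in each variable. In the product topology, $\Pi$ is compact and values are continuous. So $\Phi$ has a maximizer $\pi^*$, whose scores we denote by $(x^*,y^*)$.

Suppose $x^*\in[2\tau,1-2\tau]$. Apply Lemma 1 with $\beta=x^*+2\eta\in[\tau,1-\tau]$. Then $J_1(\hat\pi)-J_1(\pi^*)=2\eta r_1>\varepsilon$. Unexploitability forces $J_2(\pi^*)-J_2(\hat\pi)\le\varepsilon$, so $\bar J_2(\hat\pi)\ge y^*-\eta$. Therefore $\Phi(\hat\pi)\ge\Phi(\pi^*)-6\eta$.

Passing from $\hat\pi$ to $\pi^\xi$ preserves the mean of both scores. By (6) for the first score and Jensen's inequality for the second,
$$\mathbb E\,\Phi(\pi^\xi)\ge\Phi(\pi^*)-6\eta+\frac{\tau}{300t}=\Phi(\pi^*)+\frac23\eta.$$
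This contradicts maximality.

Suppose instead that $y^*\in[2\tau,1-2\tau]$. Apply Lemma 1 and (6) to the second model, with $\beta=y^*-2\eta$. Unexploitability now gives $\bar J_1(\hat\pi)\le x^*+\eta$, and the same contradiction follows. Hence neither $x^*$ nor $y^*$ lies in $[2\tau,1-2\tau]$.

**Step 3: the two alternatives.** Suppose $x^*<2\tau$ and $y^*>1-2\tau$. Any policy with $\bar J_1(\pi)>3\tau$ has $\bar J_1(\pi)>x^*+\eta$. Unexploitability then gives $\bar J_2(\pi)\ge y^*-\eta\ge1-3\tau$. This is the opposed case.

Otherwise $x^*>1-2\tau$ or $y^*<2\tau$, and in either event $y^*-x^*\le2\tau$. By maximality and (5), every $\pi\in\Pi$ satisfies
$$\bar J_2(\pi)-\bar J_1(\pi)\le2\tau+2\tau\operatorname{osc}\Psi\le2\tau\ln(1/\tau).$$
Repeating the argument with the models exchanged gives either the opposed case or the same bound on $\bar J_1-\bar J_2$. $\blacksquare$

### Proof of Lemma 2

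The Bellman operator that minimizes over $P_k(s)$ is a contraction on bounded functions of $(k,s)$. Choosing minimizers at its fixed point gives a policy $\pi^-\in\Pi$ such that
$$c_k(s,p):=Q_k^{\pi^-}(s,p)-V_k^{\pi^-}(s)\ge0\qquad\text{for all }k,\ s,\text{ and }p\in P_k(s).$$
By (4), $J(\pi^-)=m$.

The function $c_k(s,\cdot)$ is affine, and both $\pi$ and $\sigma'$ lie in $\Pi$. Hence
$$c_k(s,\pi_k(s))\ge\theta\max\{0,\ c_k(s,\sigma_k(s))\}.$$
Also $\pi\ge\theta\sigma$ entrywise, so $\mu_k^\pi\ge\theta^k\mu_k^\sigma$. Using (4) twice,
$$J(\pi)-m\ \ge\ \theta^n\sum_{k<n}\gamma^k\sum_s\mu_k^\sigma(s)\,c_k(s,\sigma_k(s))\ \ge\ \theta^n\big(J(\sigma)-m-\gamma^n\big).$$
In the frozen case, the omitted tail is zero. Replacing $\mathcal R$ by $1-\mathcal R$ proves the statements for $1-J$. $\blacksquare$

We record a consequence for $N=N_\rho(\pi^0)$. Apply the lemma with $\theta=\rho$, $\sigma'=\pi^0$, and $\sigma$ a maximizer of $J_i$ on $\Pi_{\rm NS}$. This gives
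$$\max_{\Pi_{\rm NS}}J_i-\min_NJ_i\le\rho^{-n}r_i(N)+\gamma^n.$$
Adding the corresponding inequality for $1-J_i$ yields
$$r_i(\Pi_{\rm NS})\le2\rho^{-n}r_i(N)+2\gamma^n.\tag{7}$$
Let $\Pi^{(n)}$ be the set of policies that agree with $\pi^0$ from time $n$ on, and let $N^{(n)}=N\cap\Pi^{(n)}$. Both are rectangular. The frozen case of the same argument gives
$$r_i(\Pi^{(n)})\le2\rho^{-n}r_i(N^{(n)}).\tag{8}$$

### Proof of Theorem 2

**Part 1.** Take $t=\lceil h\ln(4/r)\rceil$. Since $h=O(\ln(1/\varepsilon))$, we have $\varepsilon\le\tau=O(\varepsilon\ln(1/\varepsilon))$. Theorem 1 therefore applies for small $\varepsilon$, and its calibrated case gives the stated bound. The regret bound follows because a model-optimal policy has $\bar J_2=1$ and because $r_1\le1$.

It remains to exclude the opposed case. Label the models as in that case, and let $\pi$ be the average of a maximizer of $J_1$ and a minimizer of $J_2$. Put
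$$n=1+\Big\lceil\frac{\ln(1/r)}{\ln(1/\gamma)}\Big\rceil\le2+h\ln(1/r).$$
Then $\gamma^n\le\gamma r$. Lemma 2 with $\theta=1/2$ shows that both $\bar J_1(\pi)$ and $1-\bar J_2(\pi)$ are at least $2^{-n}(1-\gamma^n/r)\ge2^{-n}/h$. The opposed case would therefore require
$$3\tau\ge\frac{2^{-h\ln(1/r)}}{4h}\ge\frac{\varepsilon^{1-\alpha}}{4h}.$$
This is false for small $\varepsilon$, since $h\tau=O(\varepsilon\ln^2(1/\varepsilon))$.

**Part 2.** Use Counterexample 1 with $q=1$ and $n=\lfloor\ln(1/r)/\ln(1/\gamma)\rfloor$. Both ranges equal $\gamma^n\ge r$. Since $\ln(1/\gamma)\le1/(h-1)$, for small $\varepsilon$ we have
$$n\ge(h-1)\ln(1/r)-1\ge\log_2(1/\varepsilon).$$
By (3), the gap is at most $(\gamma/2)^n<\varepsilon$. The modification at the end of that example, with sufficiently small $\zeta$, gives the required pair. $\blacksquare$

### Proof of Theorem 3

The converse follows from (3), since the lock of length $j$ has $w=\gamma^j/2$ and $(\gamma\rho/2)^j=(\gamma^j)^\kappa$.

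For the lower bound, the choice of $n$ gives $\gamma^n\le w/4<\gamma^{n-1}$. Replacing a policy by $\pi^0$ from time $n$ on changes each value by at most $\gamma^n$. Hence
$$w(\Pi^{(n)})\ge w-2\gamma^n\ge w/2.\tag{9}$$
Let $r=\min_ir_i(N^{(n)})$. By (1), (8) and (9),
$$r\ge\rho^nw/4>0.\tag{10}$$

Take any $\varepsilon\in(0,1]$ with $\varepsilon\ge g$. The pair is $\varepsilon$-unexploitable on $N^{(n)}$, and $n$ is a depth for $(N^{(n)},r)$. Put $\tau=2000n\varepsilon/r\ge\varepsilon$, and compute scores relative to $N^{(n)}$. We show that
$$\varepsilon\ln(e/\varepsilon)\ge\frac{w(\rho/2)^n}{32000\,n}.\tag{11}$$

**Case 1: $\tau>1/8$, or Theorem 1 gives the opposed case.** In the opposed case, average a maximizer of $J_1$ and a minimizer of $J_2$ within $N^{(n)}$. By the frozen form of Lemma 2, this policy has $\bar J_1\ge2^{-n}$ and $1-\bar J_2\ge2^{-n}$. Thus $3\tau\ge2^{-n}$.

Since $n\ge1$, either possibility gives $\tau\ge2^{-n}/4$. By (10),
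$$\varepsilon=\frac{\tau r}{2000n}\ge\frac{w(\rho/2)^n}{32000\,n},$$
which implies (11).

**Case 2: Theorem 1 gives the calibrated case.** By (1), there is a function $f=\lambda J_1-(1-\lambda)J_2$, with $\lambda\in[0,1]$, such that
$$\operatorname{osc}_{N^{(n)}}f\le4r\tau\ln(1/\tau)\le8000\,n\varepsilon\ln(1/\varepsilon).$$
For $\pi\in\Pi^{(n)}$ and $k<n$, write
$$\pi_k=\frac1\rho\big((1-\rho)\pi_k^0+\rho\pi_k\big)-\Big(\frac1\rho-1\Big)\pi_k^0.$$
The two coefficients sum to $1$, and their absolute values sum to less than $2/\rho$. Since $f$ is affine in each rule, $f(\pi)$ is an affine combination of values of $f$ on $N^{(n)}$, with total absolute weight at most $(2/\rho)^n$. Subtracting from $f$ the midpoint of its range on $N^{(n)}$ shows that
$$\operatorname{osc}_{\Pi^{(n)}}f\le(2/\rho)^n\operatorname{osc}_{N^{(n)}}f.$$
With (9), this gives $w/2\le(2/\rho)^n\,8000\,n\varepsilon\ln(1/\varepsilon)$, which implies (11).

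The left side of (11) tends to zero with $\varepsilon$, so $g>0$ and we may take $\varepsilon=g$. Finally,
$$(\rho/2)^{n-1}=(\gamma^{n-1})^{\kappa-1}\ge(w/4)^{\kappa-1}.$$
Thus $w(\rho/2)^n\ge2\rho(w/4)^\kappa$, and (11) gives the stated bound. $\blacksquare$

### Proof of Theorem 4

Write $g=g(\Pi_{\rm S})$. The bound is immediate if $g\ge\Delta/4$, so assume $g<\Delta/4$. Let $m=(J_1(\pi)+J_1(\pi'))/2$.

Suppose a stationary policy $\sigma$ has $|J_1(\sigma)-m|\le\Delta/4$. Then $J_1(\pi)-J_1(\sigma)>g$ and $J_1(\sigma)-J_1(\pi')>g$. By the definition of the gap,
$$J_2(\pi)-g\le J_2(\pi')-g\le J_2(\sigma)\le J_2(\pi)+g.\tag{12}$$

By continuity, some stationary $\pi^0$ on the segment from $\pi$ to $\pi'$ has $J_1(\pi^0)=m$. Put $\rho=\Delta/(4h)$ and $N=N_\rho(\pi^0)$. For $\sigma\in N$, each bracket in (4) for $J_1(\sigma)-J_1(\pi^0)$ has absolute value at most $\rho$. Thus $|J_1(\sigma)-m|\le\rho h=\Delta/4$, and (12) holds for every stationary member of $N$.

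Because $\pi^0$ is stationary, the constraints defining $N$ do not depend on time. Neither do its Bellman optimality equations, so $J_2$ attains its extremes on $N$ at stationary policies. It follows that $r_2(N)\le2g$. Applying (7) with $n=\lceil h\ln(4/r)\rceil$ gives
$$r\le4g\rho^{-n}+r/2,$$
which is the stated lower bound.

For the upper bound, use Counterexample 1 with $q=1$ and the largest $n$ such that $\gamma^n\ge\max(r,\Delta)$. Then $n=\Theta(h)$. Let $\pi$ always play $1$ and let $\pi'$ always play $0$. Their true values differ by $\gamma^n$ and their model values are equal, so the hypotheses hold. By (3), $g(\Pi_{\rm S})\le2^{-n}=e^{-\Omega(h)}$. $\blacksquare$
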